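# Spectra of Perturbed Vandermonde Clusters and Min-max Error Bounds for Super-resolution Near a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate Vandermonde matrices of bandwidth $N$ whose nodes have spacing $\Delta\ll1/N$ and may each be moved by at most $\delta\le\Delta$. Diab and Batenkov showed that on a lattice, the min-max error for clusters of $\ell$ sources is of order $\mathrm{SRF}^{2\ell-1}\epsilon$ in every dimension, where $\mathrm{SRF}=1/(N\Delta)$. We ask how accurately the grid must be a lattice for this rate to persist, and what replaces it otherwise.

Let $\lambda_j$ be the $j$-th largest of the numbers
$$(N\Delta)^{\alpha_1}(N\delta)^{\alpha_2+\dots+\alpha_d},\qquad\alpha\in\mathbb Z_+^d .$$
We prove that after a random perturbation, the $j$-th singular value of a cluster of any fixed shape is at least of order $N^{d/2}\lambda_j$, with equality for collinear clusters. Consequently, the best grid within distance $\delta$ of the lattice has min-max error of exact order $\epsilon/\lambda_{2\ell}$. For $N\delta\asymp(N\Delta)^p$, the exponent $2\ell-1$ survives if and only if $p\ge2\ell-1$, and the exponent is asymptotic to $(2\,d!\,\ell\,p^{d-1})^{1/d}$ as $\ell/p\to\infty$. The same asymptotic law holds for all locally sparse signals, with no cluster assumption.

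## 1 Introduction

Let $d\ge2$, $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $\mathcal G_N=\{-N,\dots,N\}^d$. To a finite set $\mathcal X\subset\mathbb T^d$ we attach the Vandermonde matrix
$$U_N(\mathcal X)=\big[e^{\imath\langle\omega,x\rangle}\big]_{\omega\in\mathcal G_N}^{x\in\mathcal X},$$
with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Suppose that the nodes have spacing of order $\Delta$, that the super-resolution factor $\mathrm{SRF}=1/(N\Delta)$ is large, and that each node can be displaced by $\delta\le\Delta$. Our aim is to determine how much conditioning this displacement buys.

For clusters of $s$ nodes, Kunis and Nagel [4] and Li [5] proved $\sigma_{\min}\gtrsim N^{d/2}(N\Delta)^{s-1}$, which collinear nodes attain. Li improved the exponent under assumptions on the geometry. Building on the flat-limit theory of [3], Diab and Batenkov [1, 2] found the scaling of every singular value for well-separated clusters of fixed shapes. A cluster perturbed by $\delta\ll\Delta$ has two scales and no fixed shape, so it falls outside their theorem.

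A second bound comes from the leave-one-out argument of smoothed analysis, as in [10]. It gives $\sigma_{\min}\gtrsim N^{d/2}(N\delta)^m$ for randomly perturbed nodes, where $m$ is the least integer with $\binom{m+d}{d}\ge s$. The first bound ignores the perturbation and the second ignores the separation. We show that the sharp bound combines them: one direction is resolved at scale $\Delta$, and the other $d-1$ at scale $\delta$ (Theorem 1).

Our application is the recovery of a spike train from noisy Fourier coefficients on $\mathcal G_N$, when the spikes lie on a known grid. In one dimension the min-max error for clusters of $\ell$ spikes is of order $\mathrm{SRF}^{2\ell-1}\epsilon$ [6–9]. Diab and Batenkov [1] obtained the same rate on the $d$-dimensional lattice, and their lower bound uses $2\ell$ exactly collinear sites. This suggests a question that does not appear to have been considered:

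*If each site may be placed anywhere within $\delta$ of its lattice position, what is the best possible rate?*

Write $N\delta\asymp(N\Delta)^p$ with $p\ge1$. For clustered signals, we prove in Theorem 3 that the answer is
$$\mathrm{SRF}^{\,m_p(2\ell)}\epsilon,\qquad m_p(s):=\text{the $s$-th smallest value of }\alpha_1+p(\alpha_2+\dots+\alpha_d),$$
where $\alpha$ ranges over $\mathbb Z_+^d$ and values are counted with multiplicity. For example, $d=2$ and $\ell=5$ give the following exponents.

| $p$ | 1 | 2 | 3 | 5 | 7 | $\ge9$ |
|---|---|---|---|---|---|---|
| $m_p(10)$ | 3 | 5 | 6 | 7 | 8 | 9 |
| better of the two bounds above | 3 | 6 | 9 | 9 | 9 | 9 |

We then drop the cluster assumption. The support may now be any sparse subset of the roughly $\mathrm{SRF}^d$ sites in each Rayleigh cell, chosen after the grid is fixed. Near-coincidences, as in Heilbronn's triangle problem, become unavoidable and can raise the exponent. We prove that they do not change its leading term as $\ell/p\to\infty$.

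Sections 2 and 3 give the notation, the spectral theorems and an outline. The proofs occupy Sections 4–6, and the min-max bounds are derived in Section 7.

## 2 Preliminaries

Throughout,
$$t:=N\Delta<1,\qquad\theta:=N\delta\le t .$$
Constants $c,C,t_0$, and those implied by $\lesssim$ and $\asymp$, may depend on $d$, on the number of points and on other fixed parameters. They never depend on $N,\Delta,\delta$. Distances on $\mathbb T^d$ are wrap-around sup-norm distances. *Local coordinates* are given by $x\mapsto N(x-x_0)$ for some center $x_0$.

**Definition 1.** Let $\lambda_1\ge\lambda_2\ge\cdots$ list the numbers $t^{\alpha_1}\theta^{|\alpha'|}$, $\alpha=(\alpha_1,\alpha')\in\mathbb Z_+^d$, with multiplicity. For $p\ge1$ put $\Lambda(s):=(d!\,s\,p^{d-1})^{1/d}$.

If $\theta\asymp t^p$, then $\lambda_s\asymp t^{m_p(s)}$. Comparing the number of lattice points in a simplex with its volume gives
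$$\Lambda(s)-dp\le m_p(s)\le\Lambda(s).\tag{1}$$

**Definition 2.** Let $2\pi/\Delta$ be an integer and $0<\delta\le\Delta/8$. The points of the lattice $\Delta\mathbb Z^d\subset\mathbb T^d$ are called *sites*. A *$\delta$-grid* consists of one point within distance $\delta$ of each site. In the *random $\delta$-grid* these points are independent and uniform.

Let $K\subset\mathbb R^d$ be the closed Euclidean ball of radius $1/2$ about $0$. Let $H$ be the Hilbert space of real power series with square-summable coefficients. For $x\in K$ we have $f(x)=\langle f,\phi(x)\rangle$, where $\phi(x)=(x^\alpha)_\alpha$. Let $Q_n\subset H$ consist of the polynomials of degree less than $n$ in each variable.

**Definition 3.** For finite $S\subset K$ and $Z=\{z_1,\dots,z_n\}\subset K$, set
$$g_S(x):=\operatorname{dist}(\phi(x),\operatorname{span}\phi(S))=\max\{|f(x)|:\|f\|\le1,\ f|_S=0\},$$
$$D(Z):=\prod_{i=1}^n g_{\{z_1,\dots,z_{i-1}\}}(z_i),\qquad\kappa(Z):=\min_{z\in Z}g_{Z\setminus z}(z).$$

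Thus $D(Z)$ is the volume spanned by $\phi(Z)$. It equals the product of the singular values of the evaluation map $H\to\mathbb R^Z$. The quantity $\kappa$ can only increase when points are removed.

**Lemma 1.** *Let $Z\subset K$ have at most $n$ points.*

*(a) There is a linear map $H\to Q_n$ of norm at most $C(n,d)$ that preserves values on $Z$. In particular, rotating $Z$ changes $D(Z)$ by a bounded factor.*

*(b) The function $g_Z^2$ is a quotient of polynomials of degree at most $2d(n+1)$, with denominator $\asymp1$ on $K$.*

*(c) If $Z=Z_1\sqcup Z_2$ has mutual distances at least $t/2$, then $\kappa(Z)\gtrsim t\,\kappa(Z_1)\kappa(Z_2)$. In particular, $\kappa(Z)\gtrsim t^{n-1}$.*

*Proof.* (a) In one variable, reduce $x^a$ modulo $\prod_{z\in Z}(x-z)$. The $j$-th Newton coefficient of the remainder has modulus at most $\binom aj2^{j-a}$, which is square-summable in $a$. Take the tensor product of these reductions over the coordinates. The last claim follows because rotations act boundedly on polynomials of bounded degree.

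(b) Apply the Gram formula for the distance to the kernel $\langle\phi(x),\phi(y)\rangle=\prod_i(1-x_iy_i)^{-1}$.

(c) By symmetry, consider $z\in Z_1$. By (a), $Z_2$ has Lagrange polynomials $L_y\in Q_n$ of norm $\lesssim1/\kappa(Z_2)$. If $|1-\sum_yL_y(z)|\ge1/2$, put $h=1-\sum_yL_y$. Otherwise some $|L_y(z)|\ge1/(2n)$, and we put $h=(x_i-y_i)L_y$, where $|z_i-y_i|\gtrsim t$. In both cases $h$ vanishes on $Z_2$, $|h(z)|\gtrsim t$ and $\|h\|\lesssim1/\kappa(Z_2)$. Multiply $h$ by a Lagrange polynomial of $z$ in $Z_1$ of norm $\lesssim1/\kappa(Z_1)$. ∎

The next lemma is a variant of Li's localization lemma [5, Lemma 3.6], with constants independent of the total number of nodes. It is proved in Appendix A.

**Lemma 2.** *There is $L=L(d,s)\ge1$ such that the following holds for $N\ge L$. Call $\mathcal X\subset\mathbb T^d$* locally $s$-sparse *if every ball of radius $L/N$ contains at most $s$ of its points. Suppose $\mathcal X$ is locally $s$-sparse. Suppose also that, for each $z\in\mathcal X$, the nodes within $1/(16dN)$ of $z$ form, in some local coordinates, a subset of $K$ with $\kappa\ge\kappa_0$. Then*
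$$\sigma_{\min}(U_N(\mathcal X))\ge c(d,s)N^{d/2}\kappa_0 .$$

We also use two classical results.

* **Remez inequality** [12]. If $P\ne0$ has degree at most $k$ and $z$ is uniform in a cube $B\subset\mathbb R^d$, then $\mathbb P(|P(z)|\le\tau\sup_B|P|)\le4d\,\tau^{1/k}$.
* **Local lemma** [13, Lemma 5.1.1, with $x_A=2\mathbb P(A)$]. Consider finitely many events, each determined by at most $n$ members of a family of independent variables. If, for every variable, the events involving it have total probability at most $1/(4n)$, then with positive probability none of the events occurs.

## 3 Main results and proof outline

**Theorem 1 (Entire spectrum of a perturbed cluster).** *Fix distinct $x_1,\dots,x_s\in\mathbb R^d$. Let $N\ge L(d,s)$, $N\Delta\le t_0$ and $0<\delta\le\Delta$. Put $\mathcal X=\{\Delta x_i+\delta\xi_i\}_{i=1}^s$, where $\xi_i\in[-1,1]^d$.*

1. *If the $\xi_i$ are independent and uniform, then for each $\tau\in(0,1)$, with probability at least $1-C\tau^{1/(ds)}$,*
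$$\sigma_j(U_N(\mathcal X))\ge c\,\tau N^{d/2}\lambda_j,\qquad j=1,\dots,s.$$
2. *If the $x_i$ are collinear, then $\sigma_j(U_N(\mathcal X))\le CN^{d/2}\lambda_j$ for every $j$ and every choice of the $\xi_i$.*

**Theorem 2 (All supports at once).** *For every $\gamma>0$ there is $C_\gamma$, depending only on $d$ and $\gamma$, with the following property. Fix $s\ge1$ and $p\ge1$. If $N\ge L(d,s)$, $t\le t_0$ and $\theta=t^p/8$, then there is a $\delta$-grid $\mathcal T$ such that every locally $s$-sparse $\mathcal X\subset\mathcal T$ satisfies*
$$\sigma_{\min}(U_N(\mathcal X))\gtrsim N^{d/2}\,t^{(1+\gamma)m_p(s)+C_\gamma p}.$$

The proofs proceed as follows.

1. If a random cluster is nearly dependent, then the whole cubes from which the dependent nodes were drawn lie near a subspace of dimension $s-1$. Differences between cubes and derivatives inside them show that the distance is at least of order $\lambda_s$ (Section 4).
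2. The tail bound of Theorem 1 is too weak for a union bound over all supports. We therefore prove that a sublevel set $\{g_S\le t^e\}$ with $e>\Lambda(|S|)$ is unlikely to contain any grid point, apart from a few exceptional sites (Section 5).
3. We deduce that every set of $s$ grid points is well conditioned once a small fraction is removed. The removed points are handled recursively (Section 6).

## 4 Spectrum of a perturbed cluster

**Proposition 1.** *In the setting of Theorem 1(1), let $z_i=tx_i+\theta\xi_i$ and $Z=\{z_i\}$. Then $\kappa(Z)\gtrsim\tau\lambda_s$ with probability at least $1-C\tau^{1/(ds)}$.*

*Proof.* Put $B_k=tx_k+[-\theta,\theta]^d\subset K$, $g_k=g_{Z\setminus z_k}(z_k)$ and $\kappa=\min_kg_k$. Condition on all nodes except one, and apply Lemma 1(b) and the Remez inequality. With the stated probability,
$$\sup_{B_k}g_S\le\tau^{-1}g_S(z_k)\qquad\text{for all $k$ and all }S\subset Z\setminus z_k.\tag{2}$$
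Assume (2) from now on.

*Step 1: one subspace serves all cubes.* We claim that
$$\sup_{B_k}g_{Z\setminus z_1}\le2\tau^{-1}g_k\qquad\text{for all }k.\tag{3}$$
For $k=1$ this follows from (2). Let $k\ne1$ and $y\in B_k$. Let $a,b,v$ be the components of $\phi(z_1),\phi(z_k),\phi(y)$ orthogonal to $\phi(Z\setminus\{z_1,z_k\})$. Then
$$g_{Z\setminus z_1}(y)=\operatorname{dist}(v,\mathbb Rb)\le\operatorname{dist}(v,\mathbb Ra)+\|v\|\sin\angle(a,b)=g_{Z\setminus z_k}(y)+\frac{\|v\|}{\|b\|}\,g_k .$$
By (2), each of the two terms is at most $\tau^{-1}g_k$.

Let $c_0\in(0,1)$ be a small constant depending on the shape. We may assume $\kappa\le c_0\lambda_s$. It suffices to find an index set $I$ and a polynomial space $V$ of dimension at least $s$ such that
$$g_k\lesssim\kappa\quad(k\in I),\qquad\max_{k\in I}\sup_{B_k}|f|\gtrsim\lambda_s\|f\|\quad(f\in V).\tag{4}$$
Indeed, some unit $f\in V$ vanishes on $Z\setminus z_1$. Then $|f|\le g_{Z\setminus z_1}$, and (3) and (4) give $\lambda_s\lesssim\kappa/\tau$.

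If $\theta>c_0t$, let $I$ consist of one index minimizing $g_k$. Let $V$ be the polynomials of degree at most $m$, where $m$ is least with $\binom{m+d}d\ge s$. Since $\theta^m\gtrsim t^m\ge\lambda_s$, (4) holds. We may therefore assume $\theta\le c_0t$.

*Step 2: the index set.* Choose $w$ with $\max_i|w_i|=1$ and $\|\sum_iw_i\phi(z_i)\|\le\kappa$. Then $|w_k|g_k\le\kappa$ for each $k$, so $I=\{k:|w_k|\ge c_0\}$ satisfies the first part of (4).

Let $\mathcal B$ be a set of $s$ multi-indices giving $\lambda_1,\dots,\lambda_s$. It is a lower set, so its elements have degree less than $s$. Put $n=\max_{\alpha\in\mathcal B}\alpha_1$, so that $t^n\ge\lambda_s$. For $|\beta|\le n$ we have $|\sum_iw_iz_i^\beta|\le\kappa\le c_0t^{|\beta|}$, and hence
$$\Big|\sum_{k\in I}w_kx_k^\beta\Big|\le Cc_0 ,$$
with $C$ independent of $c_0$. There are finitely many pairs $(I,n)$. So, for small $c_0$, polynomials of degree at most $n$ do not interpolate all data on $\{x_k\}_{k\in I}$.

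The space of restrictions of polynomials to a finite set grows strictly with the degree until it is full. Thus, for every $i\le n$, there are weights $(c^{(i)}_k)_{k\in I}$ that annihilate all polynomials of degree less than $i$ but not all those of degree $i$. The forms
$$P_i(\zeta)=\frac1{i!}\sum_{k\in I}c_k^{(i)}\langle\zeta,x_k\rangle^i$$
are nonzero. Choose orthonormal coordinates in which $P_i(e_1)\ne0$ for all $i\le n$. These choices depend only on $(I,n)$.

*Step 3: the polynomial space.* In these coordinates let $V=\operatorname{span}\{x^\alpha:\alpha\in\mathcal B\}$, and define
$$F_\alpha(f)=t^{-\alpha_1}\sum_{k\in I}c_k^{(\alpha_1)}\big(\partial^{(0,\alpha')}f\big)(tx_k),\qquad\alpha\in\mathcal B .$$
For $f\in V$, Taylor's formula gives
$$F_\alpha(f)=\big(P_{\alpha_1}(\partial)\,\partial^{(0,\alpha')}f\big)(0)+O(t\|f\|).$$
For $f=x^\beta$, the main term is nonzero when $\beta=\alpha$, and otherwise vanishes unless $\beta_1<\alpha_1$. The limiting matrix is therefore triangular and invertible. Hence $\|f\|\lesssim\max_\alpha|F_\alpha(f)|$ for small $t$.

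On the other hand, rescaling each $B_k$ to the unit cube gives
$$|F_\alpha(f)|\lesssim t^{-\alpha_1}\theta^{-|\alpha'|}\max_{k\in I}\sup_{B_k}|f|\le\lambda_s^{-1}\max_{k\in I}\sup_{B_k}|f| .$$
There are finitely many possibilities for $(I,\mathcal B)$, so (4) holds with uniform constants. ∎

*Proof of Theorem 1.* The singular value $\sigma_j$ is at least the smallest singular value of the first $j$ columns. Part 1 follows from Proposition 1 and Lemma 2 applied to the first $j$ nodes, for each $j$.

For part 2, translation only multiplies the rows by phases, so we may use orthonormal coordinates whose first axis is the line. Expand $e^{\imath\langle\omega,x\rangle}=\sum_\alpha(\imath\omega)^\alpha x^\alpha/\alpha!$. Each $\alpha$ contributes a matrix of rank at most one, with entries bounded by $C^{|\alpha|}t^{\alpha_1}\theta^{|\alpha'|}/\alpha!$. After removing the terms giving $\lambda_1,\dots,\lambda_{j-1}$, all entries are $O(\lambda_j)$. ∎

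**Remark 1.** The constants in part 1 must depend on the shape, because a slightly bent line can be worse than a straight one. In local coordinates, perturb $(tk,t^{7/4}k^2)$, $k=0,\dots,3$, by $\theta=t^{5/2}$. Choose unit weights annihilating $1,x,y$. On the nodes, $x^2-t^{1/4}y$ and all remaining monomials are $O(t^{11/4})$. Thus $\sigma_4\lesssim N^{d/2}t^{11/4}$, whereas $\lambda_4=t^{5/2}$.

## 5 Sublevel sets of the distance function

Lemmas 3 and 4 below are modeled on the inequality between colength and log canonical threshold of de Fernex, Ein and Mustață [11]. From that work we borrow the use of leading monomials, powers of ideals and the arithmetic–geometric mean inequality. Interpolation on stacked hyperplanes is classical; see [14].

### 5.1 Two estimates for volumes

**Lemma 3.** *Let $s\ge1$, $|S|\le s$ and $0<\varepsilon\le1$. Any $n$ points $Z\subset\{x\in K:g_S(x)\le\varepsilon\}$ satisfy*
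$$D(Z)\le C(n,s,d)\prod_{j=0}^{n-1}\varepsilon^{\lfloor(j/s)^{1/d}\rfloor}.$$

*Proof.* Put $b=n+s$, and let $I\subset Q_b$ be any subspace of codimension $s$. For $q\ge1$ consider the multiplication map
$$Q_q\otimes I^{\otimes q}\to Q_{qb}.$$
Choose a basis $f_\alpha$ of $I$ with distinct leading monomials $x^\alpha$. The products $x^\beta f_\alpha^q$, for $\beta\in\{0,\dots,q-1\}^d$, have distinct leading monomials $x^{q\alpha+\beta}$. So the map has rank at least $q^d(b^d-s)$.

Its singular value of that index is thus a positive continuous function of $I$. By compactness of the Grassmannian, it is bounded below. Hence there is a subspace $J\subset Q_{qb}$ of codimension $q^ds$ in which every $f$ has a preimage of norm at most $C\|f\|$.

Now choose $I$ to vanish on $S$. Evaluating the preimage at $x$ gives $|f(x)|\le C\|f\|g_S(x)^q$ for $f\in J$. The space $J\cap Q_n$ has codimension at most $q^ds$ in $Q_n$. Therefore the $(j+1)$-th singular value of the evaluation map $Q_n\to\mathbb R^Z$ is at most $C\varepsilon^q$ whenever $j\ge q^ds$. This also holds for $q=0$. By Lemma 1(a) the same bounds hold on $H$, and we multiply them. ∎

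In the rest of this section we argue along sequences $t\to0$. To avoid repeated passage to subsequences, we take limits along a fixed free ultrafilter, and statements are understood to hold for ultrafilter-almost all $t$. For $a_t\ge0$ write $\operatorname{val}a=\lim\log a_t/\log t$.

**Definition 4.** Let $E=(E_t)$ be Borel subsets of the ball of radius $1/2$ in $\mathbb R^k$. Put
$$\Phi(E,u)=\sup_Z\big(u|Z|-\operatorname{val}D(Z)\big),$$
where $Z=(Z_t)$ ranges over families of subsets of $E_t$ of constant cardinality. We say that $E$ has *weight at most $W$* if
$$\Phi(E,u)\ge\frac{u^{k+1}}{(k+1)!\,W}\qquad\text{for all }u>0 .$$

For $k=0$, a point has weight at most $1$. By Lemma 1(a), weights are invariant under rotations, even ones depending on $t$.

**Lemma 4.**

*(a) Let $w>0$. Suppose that for every $J$ there are heights $a_0,\dots,a_{J-1}$ such that each section $E\cap\{x_1=a_i\}$ has weight at most $W$, and $\operatorname{val}\prod_{i'<i}|a_i-a_{i'}|\le wi$. Then $E$ has weight at most $wW$.*

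*(b) If $v>0$ and the Lebesgue measure of $E\subset\mathbb R^k$ satisfies $\operatorname{val}|E|\le kv$, then $E$ has weight at most $v^k$.*

*(c) Let $e>0$, $n\ge1$ and $|S_t|\le n$. If the sets $\{x\in K:g_{S_t}(x)\le t^e\}$ have weight at most $W$, then $e^d\le d!\,nW$.*

*Proof.* (a) Take finite sets $Z_i$ in the sections with $0\le i<u/w$, and order their union $Z$ by layers. In layer $i$, multiply the extremal functions of the section by $\prod_{i'<i}(x_1-a_{i'})$, which vanishes on the earlier layers. This gives
$$\operatorname{val}D(Z)\le\sum_i\big(wi|Z_i|+\operatorname{val}D(Z_i)\big).$$
Consequently,
$$\Phi(E,u)\ge\sum_{0\le i<u/w}\frac{(u-wi)^k}{k!\,W}\ge\frac{u^{k+1}}{(k+1)!\,wW}.$$

(b) We use induction on $k$. Let $A_y$ be the set of heights at which the section has measure at least $y$. Since $|E|=\int_0^1|A_y|\,dy$, some $y\in[|E|/2,1]$ satisfies
$$y|A_y|\ge\frac{|E|}{2\log(2/|E|)}.$$
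Thus $w=\operatorname{val}|A_y|$ and $w'=\operatorname{val}y$ are nonnegative, and $w+w'\le kv$. The set $A_y$ contains $J$ points with mutual distances at least $|A_y|/(2J)$. By (a) and induction, for every $\eta>0$ the weight of $E$ is at most
$$(w+\eta)\Big(\frac{w'+\eta}{k-1}\Big)^{k-1}\le\Big(v+\frac{2\eta}k\Big)^k,$$
where the second factor on the left is $1$ if $k=1$. Let $\eta\to0$.

(c) Call these sets $E$. By Lemma 3, as $u\to\infty$,
$$\Phi(E,u)\le\sum_{j\ge0}\big(u-e\lfloor(j/n)^{1/d}\rfloor\big)_+=(1+o(1))\frac{n\,u^{d+1}}{(d+1)e^d}.$$
Compare this with Definition 4. ∎

### 5.2 Sublevel sets and the lattice

Fix $p\ge1$ and $\theta=t^p/8$. In local coordinates centered at a site, the *window* is the set of sites $tk$, $k\in\mathbb Z^d$, with $\|tk\|_\infty\le1/(4d)$. For small $t$, the cubes $B_k^*=tk+[-2\theta,2\theta]^d$ around these sites are disjoint subsets of $K$.

The *mass* of a set $E$ at the site $tk$ is $|E\cap B_k^*|/(2\theta)^d$. If $z_k$ is the random grid point of this site and $\|y\|_\infty\le\theta$, the mass bounds $\mathbb P(z_k+y\in E)$.

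**Proposition 2.** *Let $\gamma\in(0,1)$, $n\ge1$ and $R=\lceil p/\gamma\rceil$. For $S\subset K$ with $|S|\le n$, put*
$$E=\{x\in K:g_S(x)\le t^{(1+4\gamma)\Lambda(n)}\}.$$
*Call a site of the window* heavy *if the mass of $E$ there is at least $t^{2\gamma}$. For small $t$, uniformly in $S$, there are fewer than $R$ heavy sites, and the other sites have total mass at most $t^\gamma$.*

*Proof.* Suppose one of the assertions fails along a sequence $t\to0$. We show that $E$ then has weight at most $(1+3\gamma)^dp^{d-1}$, which contradicts Lemma 4(c).

*Case 1: there are $R$ heavy sites.* Rotate so that their first coordinates are mutually $\gtrsim t$ apart. A random rotation achieves this with positive probability. By Fubini's theorem, for each heavy site there is a set of heights of length $\gtrsim t^{2\gamma}\theta$ at which the section of $E\cap B_k^*$ has measure $\gtrsim t^{2\gamma}\theta^{d-1}$. By Lemma 4(b), these sections have weight at most $((1+2\gamma)p)^{d-1}$.

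Given $J$, pick $a_0,\dots,a_{J-1}$ from these $R$ sets in cyclic order, greedily keeping all mutual distances $\gtrsim t^{2\gamma}\theta/J$. Every difference has valuation at most $p+2\gamma$. Differences between heights of distinct sites have valuation at most $1+2\gamma$. For $p=1$ this is the preceding bound, and for $p>1$ it follows from $\theta=o(t)$. Hence
$$\operatorname{val}\prod_{i'<i}|a_i-a_{i'}|\le(1+2\gamma)i+p\lfloor i/R\rfloor\le(1+3\gamma)i,$$
and Lemma 4(a) gives the claimed weight.

*Case 2: the non-heavy sites have total mass greater than $t^\gamma$.* Discard the heavy sites. A *slab* is the set of sites with a given value of one coordinate. In each direction, mark the $\lfloor t^{-\gamma/(2d)}\rfloor$ slabs of largest mass. At most $t^{-\gamma/2}$ sites are marked in all directions, and their total mass is at most $t^{3\gamma/2}$. So in some direction, say the first, the unmarked slabs have total mass at least $t^\gamma/(2d)$.

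Order the slab masses in this direction as $M_1\ge M_2\ge\cdots$. There are at most $1/t$ slabs, so some index $i>t^{-\gamma/(2d)}$ satisfies
$$M_i\gtrsim\frac{t^\gamma}{i\log(1/t)}.$$
Put $\rho=-\operatorname{val}i\in(0,1]$. Each of the $i$ heaviest slabs contains a section of $E$ of measure $\gtrsim M_i\theta^{d-1}$. The valuation of this measure is at most $(d-1)p+\gamma+\rho$.

For any fixed $J$, we can select $J$ of these sections whose heights are mutually $\gtrsim it/J$ apart. Applying Lemma 4(b), and then Lemma 4(a) with $w=1-\rho+\gamma$, bounds the weight of $E$ by
$$(1-\rho+\gamma)\Big(p+\frac{\gamma+\rho}{d-1}\Big)^{d-1}\le p^{d-1}\Big(1+\frac{2\gamma}d\Big)^d .$$
Here we used $p\ge1$ and the arithmetic–geometric mean inequality. ∎

## 6 Existence of well-conditioned grids

There are too many sets $S$ of $s$ grid points for a direct union bound based on Proposition 2. We apply it instead to a much smaller number of grid points, each replaced by a tiny cloud. This use of a small witness is in the spirit of the container method [15].

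**Lemma 5.** *Let $Y=\zeta\{0,\dots,q-1\}^d$ with $0<\zeta\le1$. If $x+Y\subset K$ and $g_W\ge\varepsilon>0$ on $x+Y$, then*
$$D(W\cup(x+Y))\ge c(q,d)\,D(W)\,\big(\varepsilon\zeta^{dq/2}\big)^{q^d}.$$

*Proof.* Project the vectors $\phi(x+y)$, $y\in Y$, orthogonally to $\phi(W)$. The projections have norm at least $\varepsilon$, and they span a volume equal to $D(W\cup(x+Y))/D(W)$. With positive probability, a random unit vector $f$ in their span satisfies $|f|\ge c\varepsilon$ on all of $x+Y$.

The products of $f$ with the monomials of $Q_q$ have norm $1$ and vanish on $W$. So the volume is at least the absolute determinant of their values on $x+Y$. This determinant is $\prod_yf(x+y)$ times a tensor Vandermonde determinant of size $c\,\zeta^{q^dd(q-1)/2}$. ∎

Fix $\gamma\in(0,1)$. For an integer $s\ge K_0p$, define
$$r=\Big\lfloor\frac{\gamma^ds}4\Big\rfloor,\qquad j=\Big\lfloor\frac{\gamma r}{2d}\Big\rfloor,\qquad A=dp+\frac{2ds}r,\qquad e=(1+6\gamma)\Lambda(s).$$
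As $s/p\to\infty$, the ratio $A/p$ stays bounded, while $r/p$, $j/p$ and $\Lambda(j)/p=(d!\,j/p)^{1/d}$ tend to infinity. We can therefore fix $K_0=K_0(d,\gamma)$ so that
$$R\le r,\qquad1\le j\le r,\qquad\gamma\Lambda(s)\ge1,\qquad\frac7j+\frac{Ad}{\Lambda(j)}<\gamma.\tag{5}$$
Put $q=\lceil e\rceil$ and $Y=t^A\{0,\dots,q-1\}^d$. For small $t$, $Y\subset[-\theta,\theta]^d$.

**Definition 5.** A tuple $(x_1,\dots,x_i;x'_1,\dots,x'_r)$ of distinct grid points of a window is *bad for $s$* in either of the following cases.

* **Type I.** We have $0\le i<j$. With $W=\{x_1,\dots,x_i\}+Y$ and $E=\{g_W\le t^{(1+4\gamma)q\Lambda(i+1)}\}$, every cloud $x'_k+Y$ meets $E$, and no $x'_k$ belongs to a heavy site of $E$.
* **Type II.** We have $0\le i\le s$. With $S=\{x_1,\dots,x_i\}$, every $x'_k$ satisfies $g_S(x'_k)\le t^e<g_S(x'_k+y)$ for some $y\in Y$.

**Lemma 6.** *In the random $\delta$-grid, the expected number of bad tuples in a window tends to $0$ as $t\to0$.*

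*Proof.* There are $O(t^{-di})$ choices of sites for $x_1,\dots,x_i$. Condition on these points. The remaining grid points are independent.

For type I, note that $q\Lambda(i+1)=\Lambda((i+1)q^d)$, so Proposition 2 applies. The expected number is $O(t^{-dj}(q^dt^\gamma)^r)$. This tends to $0$ because $\gamma r\ge2dj$.

For type II, fix $y\in Y\setminus\{0\}$. By Lemma 1(b), $\{g_S\le t^e\}$ meets each line parallel to $y$ in a bounded number of intervals. The set of $x$ with $g_S(x)\le t^e<g_S(x+y)$ therefore has measure $O(t^A)$, and total mass $O(t^{A-dp})$. The expected number is $O(t^{-ds}t^{(A-dp)r})=O(t^{ds})$. ∎

**Proposition 3.** *Suppose that $t$ is small and that a window contains no tuple that is bad for $s$. Then every set $Z$ of $s$ grid points of this window contains $s-4r$ points forming a set $Z_1$ with $\kappa(Z_1)>t^e$.*

*Proof.* We first show that for any set $S$ of at most $s$ grid points of the window, fewer than $4r$ of the others satisfy $g_S\le t^e$.

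Suppose not. Since there is no tuple of type II, more than $3r$ of these points have their entire cloud in $\{g_S\le t^e\}$. Choose $x_1,\dots,x_j$ among them successively, writing $W_i=\{x_1,\dots,x_i\}+Y$, so that
$$g_{W_{i-1}}>t^{(1+4\gamma)q\Lambda(i)}\quad\text{on }x_i+Y .$$
This is possible. At each step we exclude fewer than $r$ points already chosen, fewer than $r$ points at heavy sites, and fewer than $r$ further points, since there is no tuple of type I.

Lemma 5 now gives
$$D(W_j)\gtrsim t^{q^{d+1}\Sigma_1},\qquad\Sigma_1=\sum_{i=1}^j\Big((1+4\gamma)\Lambda(i)+\frac{Ad}2\Big).$$
On the other hand, $W_j\subset\{g_S\le t^e\}$. Apply Lemma 3, split its product into $j$ blocks of length $q^d$, and use $\lfloor u\rfloor\ge u-1$ and $e\le q$. We obtain
$$D(W_j)\lesssim t^{q^{d+1}\Sigma_2},\qquad\Sigma_2=\sum_{i=1}^j\big((1+6\gamma)\Lambda(i-1)-1\big).$$
Since $\sum_{i\le j}\Lambda(i)\ge j\Lambda(j)/2$, condition (5) yields
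$$\Sigma_2-\Sigma_1\ge\gamma j\Lambda(j)-7\Lambda(j)-jAd>0 .$$
For small $t$ the two bounds are incompatible, which proves the claim.

Now let $Z_1\subset Z$ maximize $D$ among subsets of size $s-4r$. For $z\in Z_1$ put $S=Z_1\setminus z$. One of the $4r+1$ points $x\in Z\setminus S$ has $g_S(x)>t^e$. By maximality, $g_S(z)\ge g_S(x)$. ∎

*Proof of Theorem 2.* Set $s_0=s$. As long as $s_i\ge K_0p$, let $s_{i+1}=4\lfloor\gamma^ds_i/4\rfloor$. Let $s_n$ be the first term below $K_0p$. Then $\Lambda(s_i)\le\gamma^i\Lambda(s)$.

Center windows at a maximal $1/(8dN)$-separated set of sites. Each site lies in $O_d(1)$ windows. For small $t$, the grid points within $1/(16dN)$ of any given grid point belong to a common window.

Whether a given tuple of sites is bad depends on at most $2s$ of the independent grid points. By Lemma 6, the total probability of the bad events involving any one site tends to $0$. The local lemma therefore provides a $\delta$-grid in which no window contains a tuple that is bad for any of $s_0,\dots,s_{n-1}$.

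Let $Z$ consist of $s$ grid points of a window. Repeated use of Proposition 3 splits $Z$ into pieces with $\kappa>t^{(1+6\gamma)\Lambda(s_i)}$, $i<n$, and a remainder of $s_n$ points. Lemma 1(c) and (5) give $\kappa(Z)\gtrsim t^b$, where
$$b=\sum_{i<n}\big((1+6\gamma)\Lambda(s_i)+1\big)+s_n\le\frac{1+7\gamma}{1-\gamma}\Lambda(s)+K_0p .$$
The same bound holds for smaller sets, by monotonicity of $\kappa$. Apply Lemma 2 and (1). Since $\gamma$ was arbitrary, the theorem follows. ∎

## 7 On-grid min-max error bounds

### 7.1 Preliminaries

For $f=\sum_xa_x\delta_x$, put $\|f\|_2=\|a\|_2$ and $\hat f=U_N(\operatorname{supp}f)\,a$.

**Definition 6.** The min-max error of a class $\mathcal R$ of spike trains is
$$\mathcal E(\mathcal R,\epsilon)=\inf_\varphi\ \sup_{f\in\mathcal R}\ \sup_{\|y-\hat f\|_2\le(2N+1)^{d/2}\epsilon}\|\varphi(y)-f\|_2 ,$$
where $\varphi$ ranges over all maps from data to spike trains.

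**Definition 7.** Fix $\ell\ge1$, $\nu\ge\ell+1$ and a nonempty finite set of reference points in $\mathbb T^d$. For a $\delta$-grid $\mathcal T$ we consider two classes of spike trains supported on $\mathcal T$.

* In $\mathcal R_{\rm cl}(\mathcal T)$, every node is within $\nu\Delta$ of a reference point, with at most $\ell$ nodes near each reference point.
* In $\mathcal R_{\rm sp}(\mathcal T)$, every ball of radius $L(d,2\ell)/N$ contains at most $\ell$ nodes.

The first class is the clustered model of [1, Section 8], transferred to $\mathcal T$. The second is a Rayleigh-regularity condition in the sense of Donoho [6]. It contains every $\ell$-sparse signal on $\mathcal T$.

### 7.2 Min-max theorem and proofs

**Theorem 3.** *Let $N$ and $\mathrm{SRF}$ be sufficiently large, and take infima over all $\delta$-grids.*

1. *Uniformly in $0<\delta\le\Delta/8$ and $\epsilon>0$,*
$$\inf_{\mathcal T}\mathcal E(\mathcal R_{\rm cl}(\mathcal T),\epsilon)\asymp\frac{\epsilon}{\lambda_{2\ell}} .$$
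2. *Fix $p\ge1$ and $\gamma>0$, and let $N\delta=(N\Delta)^p/8$. With $C_\gamma$ depending only on $d$ and $\gamma$,*
$$\mathrm{SRF}^{\,m_p(2\ell)}\epsilon\ \lesssim\ \inf_{\mathcal T}\mathcal E(\mathcal R_{\rm sp}(\mathcal T),\epsilon)\ \lesssim\ \mathrm{SRF}^{\,(1+\gamma)m_p(2\ell)+C_\gamma p}\epsilon .$$

For $N\delta\asymp(N\Delta)^p$, the exponent in part 1 is $m_p(2\ell)$. It equals $2\ell-1$ exactly when $p\ge2\ell-1$. By (1), the exponents in both parts are $(1+o(1))(2\,d!\,\ell\,p^{d-1})^{1/d}$ as $\ell/p\to\infty$.

The passage from singular values to min-max errors is the standard one [7].

**Proof of the upper bounds.** Let $\varphi(y)$ be any member of the class that is consistent with $y$. If $\mathcal X$ is the support of $\varphi(y)-f$, then
$$\|\varphi(y)-f\|_2\le\frac{2(2N+1)^{d/2}\epsilon}{\sigma_{\min}(U_N(\mathcal X))}.\tag{6}$$
For both classes, $\mathcal X$ is locally $2\ell$-sparse once $N$ is large. Part 2 follows from Theorem 2 with $s=2\ell$.

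For part 1, consider all sets of at most $2\ell$ sites with diameter at most $(2\nu+1)\Delta$. They have finitely many shapes, and each site belongs to a bounded number of them. For each such set, Proposition 1 shows that its random grid points fail to satisfy $\kappa\ge c\tau\lambda_{2\ell}$ with probability at most $C\tau^{1/(2d\ell)}$. For a small constant $\tau$, the local lemma gives a grid with no failures. Lemma 2 then yields $\sigma_{\min}(U_N(\mathcal X))\gtrsim N^{d/2}\lambda_{2\ell}$, and (6) completes the proof.

**Proof of the lower bounds.** Let $\mathcal T$ be any $\delta$-grid. Since $\nu\ge\ell+1$, there are $2\ell$ consecutive sites on an axis-parallel line whose grid points lie within $\nu\Delta$ of a reference point. By Theorem 1(2), these points support a signal $f$ with
$$\|\hat f\|_2\le(2N+1)^{d/2}\epsilon,\qquad\|f\|_2\gtrsim\epsilon/\lambda_{2\ell}.$$
Write $f=f_1-f_2$, where each $f_i$ has at most $\ell$ nodes. Both signals belong to both classes, and both are consistent with $y=\hat f_1$. Every estimator therefore errs by at least $\|f\|_2/2$ on one of them. ∎

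### 7.3 Towards the exact exponent without clusters

The exponent in Theorem 3(2) can be strictly larger than $m_p(2\ell)$. Take $d\ge3$, $\ell=2$ and $p=1$, so that $m_1(4)=1$. In any $\delta$-grid, a cube of side $R\Delta$ contains $\asymp R^{2d}$ pairs of points. Two distinct pairs thus have sums within $O(\Delta/R)$ of each other, and for large $R$ the separation forces these pairs to be disjoint.

Give weight $1$ to the points of one pair and $-1$ to those of the other. The resulting Fourier coefficients on $\mathcal G_N$ are $O(t/R+t^2R^2)$. Choosing $R=t^{-1/3}$ shows that the exponent is at least $4/3$.

So the exact formula of part 1 does not extend to all sparse signals, and for that class we have determined only the leading term. Finding the lower-order terms, and constructing the grids explicitly, remain open.

## Appendix A. Proof of Lemma 2

Choose a Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $[-\frac1{s+1},\frac1{s+1}]^d$. Take $L\ge1$ so large that
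$$\sum_{y'\in\Gamma\setminus y}|\psi(y-y')|\le\tfrac12$$
for every $L/2$-separated set $\Gamma\subset\mathbb R^d$ and every $y\in\Gamma$. For such a set containing $0$, a Neumann series gives bounded coefficients $c_y$ for which $\sum_yc_y\psi(\cdot-y)$ equals $1$ at $0$ and vanishes on $\Gamma\setminus0$. This function is uniformly bounded.

Fix $z\in\mathcal X$, lift $\mathcal X$ periodically to $\mathbb R^d$, and use the variable $u=N(x-z)$. Greedy coloring splits the lifted nodes into $s$ classes, each with mutual distances greater than $L$. From each class delete the point within $L/2$ of $0$, if there is one, and add $0$. The product of the resulting $s$ interpolating functions equals $1$ at $0$ and vanishes at all nodes farther than $L/2$ from $0$.

At most $s-1$ other nodes remain. By the hypothesis and Lemma 1(a), there is a polynomial of bounded degree and norm $O(1/\kappa_0)$ that equals $1$ at $0$ and vanishes at those within $1/(16d)$. The rest are annihilated by affine factors that equal $1$ at $0$ and have bounded coefficients.

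Multiplying all these functions by one more copy of $\psi$ gives a function with spectrum in $[-1,1]^d$, bounded by $C\kappa_0^{-1}(1+|u|)^{-d-1}$. Its periodization $h_z$ is a trigonometric polynomial with frequencies in $\mathcal G_N$. It equals $1$ at $z$ and vanishes on $\mathcal X\setminus z$. By the decay and local sparsity,
$$\sup_x\sum_z|h_z(x)|\lesssim\kappa_0^{-1},\qquad\int_{\mathbb T^d}|h_z|\lesssim N^{-d}\kappa_0^{-1}.$$

For $a\in\mathbb C^{\mathcal X}$ put $h=\sum_z\bar a_zh_z$. The Cauchy–Schwarz inequality gives $\|h\|_{L^2}\lesssim N^{-d/2}\kappa_0^{-1}\|a\|_2$. Expanding $h$ in its Fourier series, we conclude that
$$\|a\|_2^2=\sum_za_zh(z)\lesssim\|h\|_{L^2}\,\|U_N(\mathcal X)a\|_2 .\qquad∎$$
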